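# Proportional Integral Distributed Optimization with Cost-Independent Gains for Dynamic Network Topologies

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a linear, index-free proportional-integral (PI) law for distributed optimization on switching networks, with constant gains that do not depend on the costs. The local costs need only be convex and twice continuously differentiable, with a sum that attains its minimum. For arbitrary switching among connected undirected graphs with bounded weights, one explicit gain condition is necessary and sufficient for convergence on all such costs. With a local filter and explicit sufficient gain conditions, the law also converges on uniformly jointly connected balanced digraphs. In both cases the objective error and the disagreement are $o(1/t)$. In contrast, the index-free PI law of Droge and Egerstedt can diverge for every choice of positive gains, and no fixed law in a broad linear class works for all network sizes.**

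## I. Introduction

Agents that move or lose links must often minimize a collective cost while their communication graph changes. Each cost is private, so it is desirable to choose the gains without knowing the costs. On a fixed connected undirected graph, PI distributed optimization allows this: it converges for all positive gains when the local costs are convex and their sum is strictly convex and has a minimizer [2], [3]. Droge and Egerstedt state the same guarantee for switching connected graphs with a dwell time [1, Theorem 3].

Later guarantees for switching graphs fall mainly into two groups. The first treats convex costs by letting the gradient gain vanish, e.g. [4]. The second keeps constant gains but ties them to the costs. Kia, Cortés and Martínez [3] analyze the PI law on switching, strongly connected, balanced digraphs for strongly convex costs with Lipschitz gradients. The closest work is that of Li, Chesi and Hong [5], who allow jointly connected balanced digraphs. Their derivative-feedback variant needs no network information, but it requires strongly convex local costs and uses their passivity indices. In discrete time, gradient tracking [6] extends to merely convex costs, even with accelerated rates [7], using a step size set by a global Lipschitz constant of the gradients.

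This paper removes the dependence on the costs while keeping linear coupling and constant gains. There are three results.

1. The guarantee stated in [1] fails for every choice of positive gains, however long the dwell time. Moreover, every fixed law in the linear class of Section III fails on all sufficiently large networks of a simple undirected family (Theorem 1).
2. A modified PI law, with one extra state, one extra gain $b$ and one transmitted vector, converges for all convex $C^2$ costs whose sum has a minimizer, under arbitrary switching among connected undirected graphs, if and only if $2bk_P\lambda_*\ge1$. Here $\lambda_*$ is the infimum of the algebraic connectivities (Theorem 2).
3. With one more local state, convergence extends to uniformly jointly connected balanced digraphs, under gain conditions that involve only the network (Theorem 3).

The last two results need no strict or strong convexity, no global Lipschitz bound and no dwell time. To our knowledge, no earlier linear constant-gain law has these guarantees.

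Section II fixes the setting. Section III proves the negative result and Section IV the positive ones. Section V works out an example, and Section VI concludes.

## II. Background

This section describes the costs, the network and the PI law of [1].

### A. Problem Formulation

Each of $N\ge2$ agents knows one cost $f_i:\mathbb R^n\to\mathbb R$. The goal is to minimize $F=\sum_i f_i$.

**Assumption 1.** *Each $f_i$ is convex and $C^2$.*

**Assumption 2.** *$F$ attains its minimum $F^*$.*

The set of minimizers may be unbounded. Agent $i$ holds an estimate $x_i$. We write $z=(x_1,\dots,x_N)$, $\bar x=\frac1N\sum_i x_i$ and $f(z)=\sum_i f_i(x_i)$.

### B. Graph-based Model

The network has bounded measurable weights $\omega_{ij}(t)\ge0$, and its Laplacian acts by $(Lz)_i=\sum_j\omega_{ij}(x_i-x_j)$. Matrices of size $N\times N$ act coordinatewise on stacked vectors. Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

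Let $P=I-\frac1N\mathbf 1\mathbf 1^T$. All graphs are balanced, meaning $\mathbf 1^TL=0$. Hence $L=PLP$ and $L_+:=\frac12(L+L^T)\succeq0$. A connected undirected graph satisfies $L\succeq\lambda_2P$, where $\lambda_2>0$ is its algebraic connectivity.

### C. PI Dynamics

The index-free law of [1] is
$$\dot z=-k_G\nabla f(z)-k_PLz-\nu,\qquad \dot\nu=k_ILz,\tag{1}$$
with positive gains and $\nu(0)=0$. The proof of [1, Theorem 3] moves $L$ outside a time integral, which is valid only while the graph is fixed. The next section shows that this gap cannot be closed.

## III. Limits of Linear Laws for Switching Topologies

To see what a repair must achieve, we consider a continuous-time analogue of the linear algorithm class of [8]. For each coordinate of $x$, agent $i$ runs
$$\dot\xi_i=A\xi_i+B\gamma_i+\sum_j\omega_{ij}\big[A'(\xi_i-\xi_j)+B'(\gamma_i-\gamma_j)\big],\qquad x_i=C\xi_i.\tag{2}$$
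Here $\gamma_i$ is that coordinate of $\nabla f_i(x_i)$, and $\xi_i$ has any finite dimension. We require $CB<0$ and $CB'=0$, so that gradients enter $\dot x_i$ as they do in (1).

Let $\mathcal U$ be the controllable subspace of $(A,B)$. An initial state is *admissible* if $\sum_i\xi_i(0)\in\mathcal U$ in each coordinate. For (1), this means $\sum_i\nu_i(0)=0$. The law *succeeds* if all admissible trajectories converge to one common state at which every $x_i$ minimizes $F$.

For $N\ge5$, let $\mathcal G_1$ be the unweighted cycle, and let $\mathcal G_2$ also join the nodes at distance two. Call $N$ *solvable* if, for some $\tau>0$, the law succeeds for

- all convex quadratic costs on $\mathbb R^3$ with strictly convex sum, and
- all signals with values in $\{\mathcal G_1,\mathcal G_2\}$ whose switches, if any, are at least $\tau$ apart.

**Theorem 1.** *For every law (2) with $CB<0$ and $CB'=0$, only finitely many $N$ are solvable. For the law (1), with any positive gains, no $N\ge5$ is solvable.*

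*Proof:* Suppose $N$ is solvable. Both coordinates of $\chi_i=(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$ form eigenvectors of the two Laplacians, with eigenvalues
$$\mu_1=2-2\cos\tfrac{2\pi}N,\qquad \mu_2=5\mu_1-\mu_1^2>\mu_1.$$
Put $A_j=A+\mu_jA'$ and $B_j=B+\mu_jB'$, and write $x=(x',x'')\in\mathbb R^2\times\mathbb R$. We use states in which agent $i$ has $x'$-part $\xi\chi_i^T$ and $x''$-part $\zeta\in\mathcal U$. These states are admissible, and they form an invariant subspace for both families of costs below.

*Step 1: equilibria.* Take $f_i=\frac12|x'|^2+\chi_i^Tx'+\frac12(x''-1)^2$ and alternate the graphs periodically. The limit $(\xi_0,\zeta_0)$ is an equilibrium for both graphs, so
$$C\xi_0=0,\quad A_j\xi_0+B_j=0,\quad C\zeta_0=1,\quad A\zeta_0=0.\tag{3}$$

*Step 2: fixed graphs.* For $h,\theta>0$, take
$$f_i(x)=\tfrac h2(\chi_i^Tx'+\theta x'')^2.\tag{4}$$
The sum $\frac{hN}2(\frac12|x'|^2+\theta^2x''^2)$ is strictly convex, and the dynamics are
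$$\dot\xi=A_j\xi+B_j\gamma,\qquad \dot\zeta=A\zeta+\theta B\gamma,\qquad \gamma=h(C\xi+\theta C\zeta).\tag{5}$$
Zero is a trajectory, so all trajectories must tend to zero.

Let $p_j=\det(sI-A_j)$ and $q_j=-p_jC(sI-A_j)^{-1}B_j$. Define $p_0,q_0$ likewise from $(A,B,C)$ restricted to $\mathcal U$. The characteristic polynomial of (5) is $p_jp_0+h\Delta_j$, where
$$\Delta_j=q_jp_0+\theta^2q_0p_j.$$
By (3), $q_j(0)=p_0(0)=0$. Stability then forces $q_0(0)p_j(0)\ne0$. Thus $R_j=q_jp_0/(q_0p_j)$ vanishes at $0$ to order at least two, while $R_j(\infty)=1$.

Letting $h\to\infty$ shows that $\Delta_j$ has no root with $\operatorname{Re}s>0$, for any $\theta>0$. So $R_j$ omits $(-\infty,0)$ on that half-plane, and by the open mapping theorem it also omits $0$ and $\infty$. Its principal square root is therefore holomorphic with positive real part. By Harnack's inequality, $\sqrt{R_j(s)}/s$ is nonincreasing on $s>0$. Hence
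$$K_j:=\lim_{s\to0}\frac{R_j(s)}{s^2}\ \ge\ \frac{R_j(s)}{s^2}>0\qquad(s>0).\tag{6}$$
In particular, $0$ is a simple root of both $q_j$ and $p_0$.

*Step 3: a slow oscillation.* Write the matrix of (5) as $\mathbf A_j+h\mathbf B_j\mathbf C$, with $\mathbf B_j=(B_j;\theta B)$ and $\mathbf C=(C,\theta C)$. Then $\mathbf C\mathbf B_j<0$. Let $\Omega_j$ be the projection onto $\ker\mathbf C$ along $\mathbf B_j$, and let $M_j=\Omega_j\mathbf A_j|_{\ker\mathbf C}$.

The standard singular perturbation limit [9] gives $e^{t(\mathbf A_j+h\mathbf B_j\mathbf C)}\to e^{tM_j}\Omega_j$ as $h\to\infty$, for each $t>0$. Applying it to periodic signals yields:

(∗) Every product of factors $e^{tM_j}$, each with $t\ge\tau$, has spectral radius at most one.

Parametrize $\ker\mathbf C$ by $(\xi+\theta B\,C\zeta/(CB),\ \zeta)\in\ker C\times\mathcal U$. Then $M_j(\theta)$ is analytic at $\theta=0$, and its characteristic polynomial is proportional to $\Delta_j$. By the symmetry $(\theta,\zeta)\mapsto(-\theta,-\zeta)$, the matrix $M_j(0)$ is block diagonal and $M_j'(0)$ is block off-diagonal. By (3) and Step 2, zero is a semisimple double eigenvalue of $M_j(0)$. Its eigenvectors $(\xi_0,0)$ and $(0,\zeta_0)$ are the same for both $j$.

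Let $\Pi_j$ be the corresponding spectral projection. On this eigenspace, $\Pi_jM_j'(0)$ has the matrix
$$S_j=\begin{pmatrix}0&\alpha_j\\ \alpha_0&0\end{pmatrix}.$$
The entry $\alpha_0$ does not depend on $j$. Indeed, the $\zeta$-component of $M_j(\theta)(\xi_0,0)$ is $\theta B/(1+\theta^2)$, and the $\zeta$-block of $\Pi_j$ is determined by $A$.

The two small eigenvalues of $M_j(\theta)$ solve $R_j(s)=-\theta^2$, so they equal $\pm\mathrm i\theta/\sqrt{K_j}+O(\theta^2)$. First-order perturbation theory [10] gives $\alpha_j\alpha_0=-1/K_j$. With $t_j=\frac\pi2\sqrt{K_j}$, we obtain $e^{t_jS_j}=\sqrt{K_j}\,S_j$ and
$$e^{t_2S_2}e^{t_1S_1}=-\operatorname{diag}\big(\sqrt{K_1/K_2},\ \sqrt{K_2/K_1}\big).\tag{7}$$

*Step 4: $K_1=K_2$.* The other modes need not decay, so we remove them by averaging. Put $m(s)=\frac1T\int_0^Te^{ts}dt$ and
$$Q_j=\prod_\sigma\frac{m(M_j)-m(\sigma)I}{1-m(\sigma)},$$
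where $\sigma$ runs over the remaining eigenvalues of $M_j(\theta)$, with multiplicity. For small $\theta$ these have $\operatorname{Re}\sigma\le0$ and stay away from zero. So $m(\sigma)=O(1/T)$ uniformly in $\theta$.

Given $\varepsilon>0$, fix $T$ so large that $Q_j$ is an integral of $e^{tM_j}$ against a complex measure on $t\ge0$ of total variation at most $1+\varepsilon$. The matrix $Q_j$ annihilates the generalized eigenspaces of the $\sigma$, and $Q_j\to\Pi_j$ as $\theta\to0$. Therefore
$$Y_\theta:=e^{t_2M_2/\theta}Q_2\,e^{t_1M_1/\theta}Q_1\ \longrightarrow\ e^{t_2S_2}\Pi_2\,e^{t_1S_1}\Pi_1.$$
Once both $t_j/\theta\ge\tau$, (∗) gives $|\operatorname{tr}Y_\theta^k|\le d(1+\varepsilon)^{2k}$ for all $k$, where $d=\dim\ker\mathbf C$. The spectral radius of $Y_\theta$ equals $\limsup_k|\operatorname{tr}Y_\theta^k|^{1/k}$, so it is at most $(1+\varepsilon)^2$. Let $\theta\to0$ and then $\varepsilon\to0$. By (7), $K_1=K_2$.

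*Step 5: conclusion.* For (1), $R_j=s^2/(s^2+k_P\mu_js+k_I\mu_j)$. So $K_j=1/(k_I\mu_j)$, contradicting Step 4.

In general, $R_j(s)=G(s,\mu_j)/G(s,0)$, where $G(s,\mu)=C(sI-A-\mu A')^{-1}(B+\mu B')$. This ratio is rational in $(s,\mu)$. Apart from finitely many values of $\mu$, its Laurent coefficient of $s^2$ is therefore a rational function $K(\mu)$.

Suppose infinitely many $N$ are solvable. Along them $\mu_1\to0$, so $R_1(s)\to1$ for all but finitely many $s>0$. By (6), $K(\mu_1)\to\infty$, so $K$ has a pole of some order $k\ge1$ at zero. Then $K_2/K_1\to5^{-k}$, again contradicting Step 4. ■

## IV. Index-free PI Optimization in Velocity Form

Theorem 1 and its proof give two design rules. The effective integral gain $1/K_j$ must not change with the graph, and the gains must use some information about the network. This section constructs a law that follows both rules.

### A. The Dynamics

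Fix $k_G,k_P,k_I,b>0$ and $k_D\ge0$, and put $a=k_I/k_P$. Agent $i$ computes
$$v_i=-k_G\nabla f_i(x_i)-\nu_i-k_Du_i,\qquad y_i=v_i+ax_i-bw_i,$$
transmits $y_i$, forms $e_i=\sum_j\omega_{ij}(t)(y_i-y_j)$, and runs
$$\dot x_i=v_i,\qquad \dot\nu_i=k_Pe_i+w_i,\qquad \dot w_i=k_Ie_i,\qquad \dot u_i=a(v_i-u_i).\tag{8}$$
We always require $\sum_i\nu_i(0)=\sum_iw_i(0)=0$, which holds if these variables start at zero. Balance keeps both sums at zero. The law is explicit and stores nothing about individual neighbors. When $k_D=0$, the state $u_i$ can be deleted.

The PI action in (8) sets the *rate* of the correction $\nu_i$, as in the velocity implementation of gain-scheduled controllers [11]. The feedback $-bw_i$ makes $w$ track $(a/b)Pz$ whatever the graph, in the manner of dynamic average consensus [12]. Derivative feedback appears in [5]. Velocity-based Lyapunov functions and local damping filters for primal-dual flows appear in [13].

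We say that a solution *converges optimally* if the following hold.

- **(C1)** It exists for all $t\ge0$. For some minimizer $x^*$ and all $i$, we have $x_i\to x^*$, $\nu_i\to-k_G\nabla f_i(x^*)$ and $w_i,u_i\to0$.
- **(C2)** The quantities $F(x_i)-F^*$, $|\nabla F(x_i)|$ and $|x_i-x_j|$ are $o(1/t)$.
- **(C3)** The convergence in (C1) is exponential if $|\nabla F|^2\ge c(F-F^*)$ near $x^*$ for some $c>0$. This holds, for instance, when $\nabla^2F(x^*)\succ0$.

In the rest of this section, $c$ and $C$ denote positive constants that may depend on the solution but not on $t$. Define
$$H=k_G\nabla^2f(z)\succeq0,\qquad \eta=aPz-bw,\qquad r=Pv-\eta,\qquad \delta=v-u.$$
Then $Py=Pv+\eta$, and
$$\dot\eta=a(Pv-bk_PLy),\qquad \dot v=-Hv-k_PLy-w-ak_D\delta.\tag{9}$$
By (9), the graph-independent energy
$$E=\tfrac12|v|^2+\tfrac a{2b}|Pz|^2+\tfrac1{2ab}|\eta|^2+\tfrac{k_D}2|u|^2$$
satisfies
$$\dot E=-v^THv-k_Py^TLy+\tfrac2b\eta^TPv-ak_D|\delta|^2.\tag{10}$$
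This energy does not bound the distance to a minimizer. The next lemma shows that its decrease is nevertheless enough. Put
$$D=v^THv+|r|^2+|\dot\eta|^2+k_D|\delta|^2.$$

**Lemma 1.** *Let Assumptions 1 and 2 hold. Suppose that along a maximal solution of (8) there is a locally absolutely continuous $\hat E$ with $\frac12E\le\hat E\le E$ and $\dot{\hat E}\le-cD$. Then the solution converges optimally.*

*Proof:* The hypothesis makes $E$ bounded and $D$ integrable. So $v,Pz,\eta,w,u$ are bounded, $z$ grows at most linearly, and $\nu=-v-k_G\nabla f(z)-k_Du$ is bounded on bounded intervals. The solution is therefore global.

*Step 1: boundedness.* Fix any minimizer $x^*$. Put $z^*=\mathbf 1\otimes x^*$, $\tilde z=z-z^*$, and
$$\phi(p)=k_G\big[f(z^*+p)-f(z^*)-\nabla f(z^*)^Tp\big]\ge0,\qquad \psi=\nu+k_G\nabla f(z^*)-w/a.$$
Then $P\psi=\psi$, $\dot\psi=w$, and
$$v+\psi+k_Du=-\nabla\phi(\tilde z)-w/a.\tag{11}$$
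Let
$$U=\tfrac12|\tilde z|^2+\tfrac b{2a}|\psi|^2+\tfrac{k_D}2|\tilde z-u/a|^2.$$
Using $\frac baw=Pz-\eta/a$, $\frac d{dt}(\tilde z-u/a)=u$ and (11), we find
$$\dot U=\nabla\phi(\tilde z)^T(\eta/a-\tilde z)-\tfrac1b|Pz-\eta/a|^2+\tfrac1a\eta^Tv+\tfrac{k_D}a(\eta^Tu-|u|^2).$$
By convexity, the first term is at most $\phi(\eta/a)-\phi(\tilde z)$. Since $\eta$ is bounded, $\phi(\eta/a)\le C|\eta|^2$. This uses the Hessian only on a fixed ball around $z^*$. Also $\eta^Tv=\eta^T(\eta+r)$. Hence, for some $C_0>0$,
$$\dot U\le-\phi(\tilde z)-\tfrac1{2b}|Pz|^2+C_0(|\eta|^2+D).\tag{12}$$
Next, $\frac d{dt}(\eta^TPz)=|\eta|^2+\eta^Tr+\dot\eta^TPz$. Young's inequality gives
$$|\eta|^2\le2\tfrac d{dt}(\eta^TPz)+\tfrac1{4bC_0}|Pz|^2+CD.\tag{13}$$
Insert (13) in (12) and integrate, recalling that $\eta^TPz$ is bounded. It follows that $U$ is bounded and that $\phi(\tilde z)$ and $|Pz|^2$ are integrable. By (13), $|\eta|^2$ is integrable. By (12), $U$ then has a limit.

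*Step 2: strict decrease.* Now $z$ is bounded, so $H$ is bounded and $|Hv|^2\le Cv^THv$. Eliminating $Ly$ and $w$ from (9) gives
$$P\dot v+\tfrac abPz=-PHv-\tfrac1br+\tfrac1{ab}\dot\eta-ak_DP\delta.$$
The right side has squared norm at most $CD$. So $J=(r-\eta)^TPz$ satisfies $|J|\le CE$ and
$$\dot J=|r|^2-|\eta|^2+(P\dot v-2\dot\eta)^TPz\le-|\eta|^2-\tfrac a{2b}|Pz|^2+CD.$$
Let $\bar v=\dot{\bar x}$. Averaging the definition of $v_i$ gives
$$\big|(1+k_D)\bar v+\tfrac{k_G}N\nabla F(\bar x)\big|^2\le C(|Pz|^2+D).$$
Expanding the square yields
$$\tfrac d{dt}F(\bar x)\le-c\big(|\bar v|^2+|\nabla F(\bar x)|^2\big)+C(|Pz|^2+D).$$
Moreover, $E\le C(|\bar v|^2+|Pz|^2+|\eta|^2+D)$. Choose $C_1$ large and then $C_2$ large. The function $W=F(\bar x)-F^*+C_1J+C_2\hat E$ then satisfies
$$E\le W-\big(F(\bar x)-F^*\big)\le CE,\qquad \dot W\le-c\big(E+|\nabla F(\bar x)|^2\big).\tag{14}$$
In particular, $E$ is integrable.

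*Step 3: rates and limit.* On bounded sets, any nonnegative $C^2$ function $\varphi$ obeys
$$\varphi(p+q)\le\varphi(p+q)+\varphi(p-q)\le2\varphi(p)+C|q|^2.\tag{15}$$
Thus $k_G(F(\bar x)-F^*)=\phi(\tilde z-Pz)$ is integrable, and so is $W$. Since $W$ is nonincreasing, $W=o(1/t)$. Since $\hat E$ is nonincreasing,
$$\tfrac t2\hat E(t)\le\int_{t/2}^tE\le CW(t/2).$$
Therefore $E=o(1/t^2)$. Now (C2) follows from $|x_i-x_j|+|\nabla F(x_i)|\le C\sqrt E$ and from (15) applied to $F-F^*$.

Every cluster point of $z$ is thus $\mathbf 1\otimes x^*$ for some minimizer $x^*$. Define $U$ using one such point. By (11), $U\to0$ along the corresponding sequence of times. Since $U$ has a limit, $U\to0$. Together with $E\to0$ and $\dot u=a(v-u)$, this proves (C1).

Under the hypothesis of (C3), (14) gives $\dot W\le-cW$ for large $t$. Then $v=\dot z$ and $w$ decay exponentially, so $z$, $u$ and $\nu$ converge exponentially. ■

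### B. Convergence for Connected Topologies

For connected undirected graphs no filter is needed, and the set of valid gains can be found exactly.

**Theorem 2.** *Let $k_D=0$. Let $\mathfrak G$ be a nonempty family of connected undirected graphs on $N$ nodes with uniformly bounded weights, and let $\lambda_*=\inf_{\mathfrak G}\lambda_2$.*

*(a) If*
$$2bk_P\lambda_*\ge1,\tag{16}$$
*then every solution of (8) converges optimally, for all $n$, all costs satisfying Assumptions 1 and 2, and all measurable switching within $\mathfrak G$.*

*(b) If (16) fails, there are a fixed graph in $\mathfrak G$ and convex quadratic costs on $\mathbb R^2$ with strictly convex sum for which (8) has a solution with unbounded $z$.*

*Proof:* (a) The matrix $M=k_PL-\frac1{2b}P$ is symmetric, positive semidefinite and bounded. Hence $|My|^2\le Cy^TMy$. Since $4\eta^TPv=|Py|^2-|r|^2$, equations (9) and (10) become
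$$\dot\eta=\tfrac a2r-abMy,\qquad \dot E=-v^THv-y^TMy-\tfrac1{2b}|r|^2.$$
So $\dot E\le-cD$, and Lemma 1 applies with $\hat E=E$.

(b) Choose a graph with $\lambda:=\lambda_2<1/(2bk_P)$. Let $L\chi=\lambda\chi$ with $|\chi|^2=N$, and put $X=\operatorname{diag}(\chi)$. For small $\theta>0$, take
$$k_Gf_i(x',x'')=\tfrac12\theta^{-4}(x'-\theta\chi_ix'')^2.$$
The sum is strictly convex because $\sum_i\chi_i=0$.

We seek a solution proportional to $e^{st}$, with $s\ne0$ small. In either coordinate, let $p$ and $g$ be the amplitudes of $z$ and $k_G\nabla f(z)$. Solving (8) for $w$ and $\nu$ puts both in the range of $L$, so they sum to zero. The remaining equation is
$$Z(s)p=-sg,\qquad Z(s)=s^2I+k_P(s+a)^2L(sI+bk_IL)^{-1}.$$
The matrix $Z$ extends analytically to $s=0$, with $Z(0)=\frac abP$ and $Z(s)\mathbf 1=s^2\mathbf 1$. Also
$$Z(s)\chi=\big(\tfrac ab-\kappa s+O(s^2)\big)\chi,\qquad \kappa=\tfrac1b\Big(\tfrac1{bk_P\lambda}-2\Big)>0.$$
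The costs give $p'=\theta Xp''+\theta^4g'$ and $g''=-\theta Xg'$. Eliminating $p'$, $g'$ and $g''$ leaves
$$\big[Z+\theta^2X(I+\theta^4Z/s)^{-1}ZX\big]p''=0.$$

Set $s=\theta\sigma$, with $\sigma$ near $\mathrm i\sqrt{a/b}$, and split this matrix along $\operatorname{span}\mathbf 1\oplus\mathbf 1^\perp$. The block on $\mathbf 1^\perp$ tends to $\frac abI$, and the off-diagonal blocks are $O(\theta^2)$. The scalar Schur complement, divided by $\theta^2$, is analytic in $(\sigma,\theta)$ and equals
$$\sigma^2+\tfrac ab-\kappa\theta\sigma+O(\theta^2).$$
By the implicit function theorem, it vanishes at $\sigma=\mathrm i\sqrt{a/b}+\kappa\theta/2+O(\theta^2)$. For small $\theta$, this gives a solution with $\operatorname{Re}s>0$ and $p''\ne0$. Its real or imaginary part is a real solution with unbounded $z$. ■

Switching therefore imposes no restriction beyond that of the worst fixed graph, and $k_G$ and $k_I$ are free. For the class of all connected unweighted graphs considered in [1], $\lambda_*=4\sin^2\frac\pi{2N}\ge4/N^2$ [14]. Any positive PI gains can then be used, provided $b\ge N^2/(8k_P)$.

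### C. Convergence for Jointly Connected Topologies

When the graph is disconnected, the coupling no longer damps every disagreement. The filter $u$ supplies the missing damping.

**Assumption 3.** *The digraphs are balanced, and there are $\Lambda,\lambda,T>0$ such that $\|L(t)\|\le\Lambda$ and $\frac1T\int_t^{t+T}L_+(s)\,ds\succeq\lambda P$ for all $t\ge0$.*

**Theorem 3.** *Let Assumptions 1, 2 and 3 hold, and put $\beta=bk_P\Lambda$. If*
$$bk_P\lambda\ge6,\qquad aT\beta^2\le1,\qquad abk_D\ge\beta+3,\tag{17}$$
*then every solution of (8) converges optimally.*

For any $k_G$ and $k_P$, these conditions can be met by choosing $b$, then $k_I$, then $k_D$.

*Proof:* We use the integral strictification technique of [15]. Let
$$q=Pu+\eta,\qquad S(t)=\tfrac1T\int_t^{t+T}(t+T-s)L_+(s)\,ds,\qquad \hat E=E-\tfrac{k_P}2q^TSq.$$
Then $0\preceq S\preceq\frac{T\Lambda}2I$ and $\dot S\succeq\lambda P-L_+$. Since $\Lambda\ge\lambda$, we have $\beta\ge6$. By (17),
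$$0\le\tfrac{k_P}2q^TSq\le\tfrac1{24ab}|q|^2\le\tfrac1{12ab}(|u|^2+|\eta|^2)\le\tfrac16E.$$
So $\frac12E\le\hat E\le E$.

From $Py=q+P\delta$ we get
$$|Py|^2\le2|q|^2+2|\delta|^2,\qquad y^TLy\ge\tfrac12q^TL_+q-\Lambda|\delta|^2.$$
Insert these bounds and $2\eta^TPv=|Py|^2-|Pv|^2-|\eta|^2$ in (10). The terms in $q^TL_+q$ cancel in $\dot{\hat E}$, and (17) gives
$$b\dot{\hat E}\le-bv^THv-|Pv|^2-|\eta|^2-|\delta|^2-|q|^2+\tfrac{T\beta}2|q||\dot q|.$$
By (8) and (9), $|\dot q|\le a\big(|Pv|+\beta|q|+(1+\beta)|\delta|\big)$. The last term is thus at most
$$\tfrac1{12}|q||Pv|+\tfrac12|q|^2+\tfrac7{12}|q||\delta|\le|q|^2+\tfrac12|Pv|^2+\tfrac12|\delta|^2.$$
Hence
$$b\dot{\hat E}\le-bv^THv-\tfrac12\big(|Pv|^2+|\eta|^2+|\delta|^2\big).$$
Finally, $|r|+|\dot\eta|\le C(|Pv|+|\eta|)$ by (9). So $\dot{\hat E}\le-cD$, and Lemma 1 applies. ■

## V. Example: Target Localization

This section compares the two laws on a least-squares problem. Five agents locate a target at the origin of $\mathbb R^3$. Agent $i$ measures the component of the target along $(\chi_i,\theta)$, which gives the costs (4). For small $\theta$, the directions are nearly coplanar. The network alternates between the five-cycle and the complete graph, so $\mu_1=(5-\sqrt5)/2$ and $\mu_2=5$.

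For the law (1), write $x_i'=d\chi_i$ and $\nu_i=(\rho\chi_i,0)$. As $h\to\infty$, system (5) reduces to
$$\dot d=-\epsilon^2(k_P\mu_jd+\rho),\qquad \dot\rho=k_I\mu_jd,\qquad \epsilon^2=\frac{\theta^2}{1+\theta^2}.$$
This oscillator has frequency close to $\epsilon\sqrt{k_I\mu_j}$ and damping of order only $\epsilon^2$. Hold graph $j$ for the time $\pi/(2\epsilon\sqrt{k_I\mu_j})$. As in (7), the spectral radius of the period map tends to $\sqrt{\mu_2/\mu_1}\approx1.90$ as $\theta\to0$, whatever the gains.

For small $\theta$ and then large $h$, the law (1) therefore has an exponentially growing solution. Its estimates are unbounded, since otherwise $\nu$ would grow at most linearly. Add $\nu_i(0)^Tx/k_G$ to $f_i$ and subtract $\nu_i(0)$ from $\nu_i$. This leaves $F$ and $z(t)$ unchanged and gives $\nu(0)=0$. All hypotheses of [1, Theorem 3] now hold, with a dwell time as long as desired, and the estimates diverge.

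On the same costs, (8) with $k_D=0$ and $bk_P\ge1/(5-\sqrt5)\approx0.362$ converges exponentially by Theorem 2. This holds for all $h,\theta>0$ and all switching between the two graphs.

## VI. Conclusion

Switching can destabilize the index-free PI law because its integral gain changes with the graph. The velocity form (8) removes this effect. It handles all convex $C^2$ costs whose sum has a minimizer, with an exact gain condition on connected undirected graphs and explicit sufficient conditions on uniformly jointly connected balanced digraphs.

In exchange, agents transmit $y_i$ in place of $x_i$, store one or two more vectors, and use bounds on the network. Theorem 1 shows that some knowledge of the network is unavoidable within the class (2). The gains are independent of the costs, although the constants in the rates are not. Unbalanced digraphs and nonsmooth costs are not covered.
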